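\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{Tight Sample Complexity of Generation for Partially-Ordered Languages with Noise, Prompts, and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In uniform language generation, a learner must produce unseen strings of an unknown language once it has received a fixed number of examples. For $n$ languages recognized by partially-ordered automata with $s$ states over $q$ symbols, Butoi and Cotterell showed that $q^{n(s-1)+1}$ examples suffice, and that $f$ feedback queries replace $n$ by $n-f$. Their lower bound concerns two binary languages, which leaves the true dependence on the parameters open. We prove that $q^{\min\{n^{1/(f+1)}(s-1)+1,\;s^q\}}$ examples suffice. Thus, a single query already replaces $n$ by $\sqrt n$. We also prove a lower bound of the same form, with absolute constants. For every fixed alphabet and query budget, we determine the logarithm of the sample complexity up to a constant factor; over two symbols and without feedback, the sample complexity is $\min\{n,s\}^{\Theta(s)}$. For growing alphabets, we determine the exponent of $q$ exactly in terms of covering designs. The same designs give the cost of noise, and the bounds extend to prompts. Finally, for general regular languages, $f$ queries replace $n$ by $\lceil n/(f+1)\rceil$, which cannot be improved in general.
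\end{abstract}

\section{Introduction}

In the model of \citet{gold1967}, a learner reads an enumeration of an unknown language and tries to name that language. This is impossible even for the class of regular languages. \citet{km2024} asked only that the learner eventually produce new strings of the language, and showed that every countable collection admits such a learner. \citet{lrt2025} characterized the collections for which generation is \emph{uniform}, meaning that one number of examples works for all targets and enumerations. The least such number is the sample complexity of the collection.

\citet{arenas2026} bounded this number for finite collections of formal languages. They found it to be doubly exponential for regular languages, singly exponential for locally threshold testable (LTT) languages, and without a computable bound for context-free languages. \citet{bc2026} added the partially-ordered (PO) languages. For $n$ such languages, given by automata with $s$ states over $q$ symbols, they proved the upper bound $q^{n(s-1)+1}$, and they nearly matched it when $n=q=2$. They also showed that $k$ noisy examples add at most $kn$ to the bound, that prompts do not change it, and that $f$ membership queries lower it to $q^{(n-f)(s-1)+1}$. To our knowledge, these are the best bounds available.

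Are they the right bounds when there are more than two languages? We show that they are not, for two independent reasons. First, a single long example can be pumped at many positions, and each PO language containing it tolerates pumping at all but $s-1$ of them. A learner that tests $f$ well-chosen pumped strings needs only one example longer than $n^{1/(f+1)}(s-1)$. In particular, about $\log_2 n$ queries bring the sample complexity down to $q^{2s-1}$, although identifying the target may take $n-1$ queries. Second, over a small alphabet, most long strings have a factor that can be pumped in all $s$-state PO languages at once. Our lower bounds show that these two effects account for the sample complexity (see Table~\ref{tab:bounds}).

Our contributions are the following:
\begin{enumerate*}[label=(\roman*)]
\item we give a recipe for upper and lower bounds that handles noise and feedback together (\S\ref{sec:recipe});
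\item we improve the bound for PO languages and prove a lower bound of the same form in all four parameters (Theorem~\ref{thm:main});
\item we obtain matching bounds for fixed alphabets and for growing alphabets (Theorems~\ref{thm:fixed} and~\ref{thm:large});
\item we determine the cost of noise and extend the bounds to prompts (\S\ref{sec:noise}, \S\ref{sec:prompt}); and
\item we improve the feedback bound for arbitrary finite collections and show that it is optimal for regular languages over large alphabets (\S\ref{sec:feedback}).
\end{enumerate*}
The earlier ideas on which we build are discussed in App.~\ref{app:related}.

\begin{table}[t]
\centering
\caption{Sample complexity bounds for $n$ languages of size at most $s$ over $q$ symbols, with $f<n-1$ queries. We write $\rho=n^{1/(f+1)}$ and $\mu=\lceil n/(f+1)\rceil$. The $O(1)$ term is independent of the noise level $k$. The earlier noise bound does not use queries.}
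\label{tab:bounds}
\medskip
\small
\begin{tabular}{llll}
\toprule
\textbf{Setting} & \textbf{\citet{bc2026}} & \textbf{This paper} & \textbf{Lower bound}\\
\midrule
PO & $q^{(n-f)(s-1)+1}$ & $q^{\min\{\rho(s-1)+1,\,s^q\}}$ & Theorems~\ref{thm:main}, \ref{thm:large}\\
PO, $q=2$, $f=0$ & $2^{n(s-1)+1}$ & $\min\{n,s\}^{O(s)}$ & Theorem~\ref{thm:fixed}\\
PO, cost of noise & $kn$ & $k\rho+O(1)$ & Theorem~\ref{thm:noise}\\
Regular & $q^{s^{n-f}}$ & $q^{s^{\mu}}$ & Theorem~\ref{thm:regular}\\
LTT, bound $q^{3r(r^2+1)^2}$ & $r=s(n-f)$ & $r=s\mu$ & open\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Throughout, $\Sigma$ is an alphabet of $q\ge2$ symbols, $[\ell]=\{1,\dots,\ell\}$, and logarithms are binary. A \defn{factor} of a string is a contiguous substring, and a \defn{run} is a maximal factor made of one repeated symbol. For a collection size $n$ and a query budget $f$, we abbreviate
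\[
t=f+1,\qquad \rho=n^{1/t}.
\]

\subsection{Partially-ordered languages}

Our nondeterministic finite automata (NFAs) have no $\varepsilon$-transitions and may have several initial states. Deterministic automata (DFAs) may be incomplete.

\begin{definition}
An NFA is a \defn{partially-ordered NFA} (PONFA) if no path returns to a state after moving to a different one. A language is \defn{$s$-PO} if some PONFA with at most $s$ states recognizes it.
\end{definition}

On any path of such an automaton, all but at most $s-1$ transitions are self-loops.

\subsection{Covering designs}

\begin{definition}
A \defn{$t$-covering} of a finite set $U$ is a family of subsets of $U$, called \defn{blocks}, such that every subset of $U$ with at most $t$ elements lies in a block. We write $\lambda(n,d,f)$ for the largest $\ell$ such that $[\ell]$ has an $(f+1)$-covering by at most $n$ blocks of size at most $d$.
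\end{definition}

Thus, $\lambda$ is the inverse of the classical covering number \citep{gkp1995}. The following estimates are standard, and we prove them in App.~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
We have $d\le\lambda(n,d,f)\le d\rho$. Moreover, $\lambda(n,d,0)=nd$, and $\lambda(n,d,f)=d$ if $f\ge d$. If $n\ge f+2$, then:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item there is an integer $M_0\ge\max\{t+1,\,t\rho/5\}$ with $\binom{M_0}{t}\le n$;
\item if $f<d$, then $\lambda(n,d,f)\ge\max\{d+1,\,d\rho/10\}$.
\end{enumerate}
\end{lemma}

\section{Uniform language generation in the limit}

\paragraph{The setup.}
We use the noise and feedback models of \citet{bc2026} and allow both at once. Let $\C$ be a finite collection of infinite languages. An adversary picks a target $K\in\C$ and presents a sequence $x_1,x_2,\dots$ that includes every string of $K$ and has at most $k$ entries outside $K$. The learner is deterministic and knows $\C$, $k$ and $f$. After each example, it may ask whether strings of its choice belong to $K$, and then it outputs a string. The answers are truthful, and at most $f$ queries are allowed in total.

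\begin{definition}
The collection $\C$ is \defn{$m$-generatable with $f$ queries at noise level $k$} if some learner outputs a string of $K\setminus\{x_1,\dots,x_i\}$ at every step $i$ with $|\{x_1,\dots,x_i\}|\ge m$, whatever the adversary does. When the noise level is not mentioned, it is zero.
\end{definition}

\begin{definition}
The \defn{sample complexity} $N_k(n,s,q,f)$ is the least integer $m\ge1$ such that every collection of at most $n$ infinite $s$-PO languages over $q$ symbols is $m$-generatable with $f$ queries at noise level $k$. We drop the arguments when they are clear, and write $N$ for $N_0$.
\end{definition}

\section{A recipe for sample complexity bounds with feedback}\label{sec:recipe}

Without feedback, a learner needs one infinite set common to all consistent languages. With $f$ queries, it can make do with a list of $f+1$ infinite sets. This is a finite version of the inner covers of \citet{hanneke2026}. We call a language $L$ \defn{consistent} with a set $S$ if $|S\setminus L|\le k$.

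\begin{proposition}\label{prop:upper}
Suppose that for every set $S$ of $m$ strings there are infinite sets $X_0,\dots,X_f$ such that every $L\in\C$ consistent with $S$ contains one of them. Then $\C$ is $m$-generatable with $f$ queries at noise level $k$.
\end{proposition}

\begin{proof}
The learner waits for $m$ distinct examples and takes the corresponding sets. Since $\C$ is finite, strings have finitely many membership patterns. We may therefore shrink each $X_j$ to an infinite subset that every language of $\C$ either contains or avoids. The target is consistent, so it contains some $X_j$. The learner queries one string from each of $X_1,\dots,X_f$. A positive answer for $X_j$ shows that $X_j\subseteq K$. If there is no positive answer, then $X_0\subseteq K$. From this step on, the learner outputs unseen strings of the set it has found.
\end{proof}

\begin{proposition}\label{prop:lower}
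Let $D\subseteq S$ be finite sets such that every $L\in\C$ contains $D$ and is consistent with $S$. Suppose that every set of at most $f+1$ strings outside $D$ is disjoint from some $L\in\C$. Then generating $\C$ with $f$ queries at noise level $k$ takes more than $|S|$ examples.
\end{proposition}

\begin{proof}
We may assume $S\ne\emptyset$. The adversary presents $S$ without repetitions and answers a query positively exactly when the queried string is in $D$. Let $y$ be the output at step $|S|$. Among $y$ and the strings queried so far, at most $f+1$ lie outside $D$. Choose $K\in\C$ containing none of those. All answers are truthful for $K$, and the examples extend to an enumeration of $K$ at noise level $k$. Either $y\in D$, so it has been seen, or $y\notin K$.
\end{proof}

Note that the learner of Proposition~\ref{prop:upper} asks its queries in one batch, whereas Proposition~\ref{prop:lower} applies to adaptive queries at arbitrary steps.

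\section{Sample complexity of generation for partially-ordered languages}\label{sec:po}

Our main result is the following.

\begin{theorem}\label{thm:main}
For all $n,s\ge1$, $q\ge2$ and $f\ge0$,
\[
\log_q N(n,s,q,f)\ \le\ \min\bigl\{n^{1/(f+1)}(s-1)+1,\ s^q\bigr\}.
\]
If $n\ge f+2$, $q\ge8$ and $s\ge576(f+1)^2$, then
\[
\log_q N(n,s,q,f)\ \ge\ \tfrac1{240}\min\bigl\{n^{1/(f+1)}s,\ s^{q/11}\bigr\}.
\]
\end{theorem}

The condition $n\ge f+2$ is necessary, since $f$ queries identify the target among $f+1$ languages. The upper bound rests on two ways of pumping an example.

\begin{definition}
A string is \defn{stretchable} if it has a non-empty factor $y=y_1\cdots y_s$ such that every $y_i$ contains all the symbols of $y$. Otherwise, it is \defn{rigid}. We write $W(\ell)$ for the number of rigid strings of length at most $\ell$.
\end{definition}

For each stretchable $x$, fix such a factorization $x=uyv$ and let $X(x)=\{uy^jv:j\ge1\}$. For any string $x$ and any position $p$ in it, let $X(x,p)$ be the set of strings obtained by repeating the $p$th symbol one or more times. These sets are infinite and do not depend on any automaton.

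\begin{lemma}\label{lem:pump}
Let $L$ be $s$-PO and let $x\in L$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item We have $X(x,p)\subseteq L$ for all but at most $s-1$ positions $p$.
\item If $x$ is stretchable, then $X(x)\subseteq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an accepting path for $x$. All but at most $s-1$ positions are read by self-loops, which gives (a). In (b), one of the $s$ factors $y_i$ is read entirely by self-loops at a single state. That state has a self-loop on every symbol of $y$. Put $y'=y_1\cdots y_{i-1}$ and $y''=y_i\cdots y_s$. Then $uy^jv=uy'(y''y')^{j-1}y''v$, and the middle factor can be read at that state.
\end{proof}

\begin{lemma}\label{lem:rigid}
A rigid string with at most $j\ge1$ distinct symbols has length at most $s^j-1$ and at most $2s^{j-1}-1$ runs.
\end{lemma}

\begin{proof}
For $j=1$, note that $a^s$ is stretchable. Let $x$ be rigid with exactly $j\ge2$ distinct symbols. We use the arch factorization \citep{hebrard1991}: repeatedly remove the shortest prefix that contains all $j$ symbols. This gives $x=z_1a_1\cdots z_\nu a_\nu z_{\nu+1}$, where each $a_i$ is a symbol, each $z_ia_i$ contains all $j$ symbols, and each $z_i$ contains at most $j-1$. Rigidity gives $\nu\le s-1$, and the factors $z_i$ are rigid. By induction, $x$ has length at most $s(s^{j-1}-1)+s-1$ and at most $s(2s^{j-2}-1)+s-1$ runs.
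\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\lambda=\lambda(n,s-1,f)$. We show that
\begin{equation}\label{eq:upper}
N\ \le\ W(\lambda)+1\ \le\ 2q^{\min\{\lambda,\,s^q-1\}},
\end{equation}
which suffices because $\lambda\le(s-1)\rho$. The second inequality follows from Lemma~\ref{lem:rigid}, as there are fewer than $2q^\ell$ strings of length at most $\ell$.

For the first, we apply Proposition~\ref{prop:upper}. Let $S$ be a set of $W(\lambda)+1$ strings with which some language of $\C$ is consistent. It contains a string $x$ that is stretchable or longer than $\lambda$, and $x$ belongs to every consistent language. If $x$ is stretchable, take $X_0=\dots=X_f=X(x)$. Otherwise, for each consistent $L$, let $P_L$ be the set of positions $p$ with $X(x,p)\not\subseteq L$. These are at most $n$ sets of size at most $s-1$. Since $|x|>\lambda$, they do not form an $(f+1)$-covering of the positions of $x$. Hence there are positions $p_0,\dots,p_f$, possibly with repetitions, such that no $P_L$ contains them all. Every consistent language then contains one of the sets $X_j=X(x,p_j)$.
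\end{proof}

\begin{proof}[Proof sketch of the lower bound in Theorem~\ref{thm:main}]
We describe a large finite language $D$ by $M$ constraints, any $f+1$ of which can be enforced together by one PONFA. The collection has one language for each choice of $f+1$ constraints. Every string outside $D$ violates a constraint, so any $f+1$ such strings are avoided by one language, and Proposition~\ref{prop:lower} applies. To fit many constraints into $q$ symbols, we arrange them in a tree whose nodes carry addresses that a PONFA can search for. The full proof is in App.~\ref{app:uniform}.
\end{proof}

The bound~\eqref{eq:upper} is sharper than its simplified form in Theorem~\ref{thm:main}. For a fixed alphabet, it gives the order of $\log N$ over the whole range of $n$.

\begin{theorem}\label{thm:fixed}
Fix $q\ge2$ and $f\ge0$. For all $n\ge f+2$ and $s>q(f+1)(f+2)$,
\[
\log N(n,s,q,f)=\Theta\Bigl(s^{q-1}\log\Bigl(1+\min\Bigl\{\frac{n^{1/(f+1)}}{s^{q-2}},\,s\Bigr\}\Bigr)\Bigr),
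\]
where the constants depend only on $q$ and $f$. The lower bound holds for deterministic automata.
\end{theorem}

\begin{proof}[Proof sketch]
The upper bound counts rigid strings by their runs. For the lower bound, nested separators divide a string into fields, and each constraint limits the lengths of some fields. With $q-2$ separators, the fields hold binary strings. With $q-1$ separators there are more fields, but each holds only a unary string, which accounts for the logarithm. The full proof is in App.~\ref{app:fixed}.
\end{proof}

There are thus three regimes. The quantity $\log N$ is of order $s\rho$ for $\rho\le s^{q-2}$, grows logarithmically in $\rho$ up to $\rho=s^{q-1}$, and is of order $s^{q-1}\log s$ from then on. For $q=2$ and $f=0$, we get $N=\min\{n,s\}^{\Theta(s)}$, so the dependence on $n$ is polynomial. At the other extreme, when the alphabet grows, the exponent $\lambda$ in~\eqref{eq:upper} is exact.

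\begin{theorem}\label{thm:large}
Let $s\ge2$, $n\ge f+2$ and $\lambda=\lambda(n,s-1,f)$. For every $q\ge\max\{\lambda,f+2\}$,
\[
\lfloor q/\lambda\rfloor^{\lambda}\ <\ N(n,s,q,f)\ \le\ 2q^{\lambda}.
\]
In particular, $N=\Theta(q^\lambda)$ as $q\to\infty$ with $n$, $s$ and $f$ fixed.
\end{theorem}

\begin{proof}[Proof sketch]
We give each of $\lambda$ positions its own subalphabet. Each block of an optimal covering yields an automaton that checks the positions in that block. The full proof is in App.~\ref{app:large}.
\end{proof}

By Lemma~\ref{lem:cover}, the exponent lies between $(s-1)\rho/10$ and $(s-1)\rho$ when $f<s-1$. It equals $s-1$ when $f\ge s-1$, however large $n$ is. For $f=0$ it equals $n(s-1)$, so the bound of \citet{bc2026} is within a factor $O(q)$ of the truth when there is no feedback and $q\to\infty$.

\section{Sample complexity of generation with finite noise}\label{sec:noise}

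A consistent language may omit $k$ examples, just as it may forbid pumping at $s-1$ positions. Feedback therefore acts on the noise level in the same way as on the number of states.

\begin{theorem}\label{thm:noise}
For all values of the parameters:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $N_k\le W(\lambda(n,s-1,f))+1+kn$;
\item $N_k\le W(2(s-1)\rho)+1+2k\rho\le q^{\min\{2(s-1)\rho+1,\,s^q\}}+2k\rho$;
\item $N_k\le q^{s^q}+\lambda(n,k,f)\le q^{s^q}+k\rho$.
\end{enumerate}
If $f+2\le n\le(s-1)(q-1)$ and $k>f$, then $N_k>\lambda(n,k,f)-n$. In this range, $N_k=\lambda(n,k,f)+O(1)$, with an error term bounded independently of $k$.
\end{theorem}

\begin{proof}[Proof sketch]
For (b), we pump a random example at a random position. A given consistent language fails to contain the resulting set with probability less than $1/\rho$, so $f+1$ independent trials serve all $n$ languages with positive probability. For (c), we repeat the covering argument with examples in place of positions. The lower bound distributes the noise according to an optimal covering. The full proof is in App.~\ref{app:noise}.
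\end{proof}

\section{Sample complexity of uniform prompted generation}\label{sec:prompt}

In the prompted setting of \citet{bc2026}, the learner receives a prompt $p\in\Sigma^*$ and must output $y$ such that $py$ is an unseen string of the target. Only examples beginning with $p$ count toward the threshold. The quotients $L^p=\{y:py\in L\}$, for $L\in\C$, are assumed to be infinite. When we combine prompts with feedback, the budget of $f$ queries is for the given prompt.

\begin{corollary}
The upper bounds of Theorems~\ref{thm:main}--\ref{thm:noise} hold for prompted generation, independently of the prompt. The lower bounds hold already for the empty prompt.
\end{corollary}

\begin{proof}
Taking as initial states those reached on $p$ shows that $L^p$ is $s$-PO whenever $L$ is. The examples beginning with $p$, with this prefix removed, enumerate $K^p$ at noise level $k$. We run a learner for $\{L^p:L\in\C\}$ on them and replace each of its queries $y$ by $py$. For $p=\varepsilon$, the prompted and unprompted problems coincide.
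\end{proof}

\section{Sample complexity of generation with finite feedback for other classes}\label{sec:feedback}

The general strategy of \citet{bc2026} removes one language per query. They also exhibit collections in which no query is guaranteed to remove more. Nevertheless, $f$ queries always divide the effective size of the collection by $f+1$.

\begin{theorem}\label{thm:generic}
Let $\C$ be any collection of $n$ infinite languages, and let $\mu=\lceil n/(f+1)\rceil$. Suppose that every intersection of at most $\mu$ languages of $\C$ is either infinite or has fewer than $B$ strings. Then $\C$ is $(B+k\mu)$-generatable with $f$ queries at noise level $k$.
\end{theorem}

\begin{proof}
Split $\C$ into parts $\C_0,\dots,\C_f$ of size at most $\mu$. Given a set $S$ of $B+k\mu$ strings, let $X_j$ be the intersection of the consistent languages in $\C_j$, or $\Sigma^*$ if there are none. It contains at least $B$ strings of $S$, so it is infinite. Now apply Proposition~\ref{prop:upper}.
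\end{proof}

For NFAs with $s$ states, the product automaton shows that a finite intersection of at most $\mu$ languages has no string of length $s^\mu$ or more, so we may take $B=2q^{s^\mu-1}$. For LTT languages given by profile representations of size at most $s$, we may take $B=q^{3r(r^2+1)^2}$ with $r=s\mu$ \citep[Theorem~5.1 and Proposition~2.3]{arenas2026}. For regular languages, the resulting exponent of $q$ is exact.

\begin{theorem}\label{thm:regular}
Let $s\ge n\ge f+2$, where $s$ is a prime power. Let $\mu=\lceil n/(f+1)\rceil$, $\ell=s^\mu-1$ and $q\ge\ell$. There is a collection of at most $n$ infinite languages over $q$ symbols, each recognized by a DFA with $s$ states, that is not $\lfloor q/\ell\rfloor^\ell$-generatable with $f$ queries.
\end{theorem}

\begin{proof}[Proof sketch]
The automata step together through the codewords of a Reed--Solomon code of dimension $\mu$, each tracking one coordinate. A string that departs from the prescribed order is accepted by fewer than $\mu$ of them. The full proof is in App.~\ref{app:regular}.
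\end{proof}

\section{Discussion and conclusion}

Feedback is considerably more useful for uniform generation than the earlier bounds suggest, because the learner never has to identify the target. Its value depends on the class: $f$ queries turn $n$ into $\lceil n/(f+1)\rceil$ for regular languages and into $n^{1/(f+1)}$ for PO languages. In both cases, our upper bounds use only one batch of non-adaptive queries.

Some questions remain. When $q$ and $s$ grow together, Theorem~\ref{thm:main} locates the largest possible value of $\log_q N$ only as $s^{\Theta(q)}$. Theorem~\ref{thm:fixed} does not give leading constants, so it does not remove the factor $\Theta(\sqrt s)$ between the bounds of \citet{bc2026} for two binary languages. We also do not know whether Theorem~\ref{thm:generic} is tight for LTT languages. Finally, all our results count examples and queries, and we make no claim about running time.

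\appendix

\section{Related work}\label{app:related}

\paragraph{Generation with feedback and noise.}
Membership queries were introduced to this framework by \citet{cp2025}. \citet{bai2026} study finite query budgets, and use unlimited queries to generate from countable unions of uniformly generatable collections. Theorem~\ref{thm:generic} is a quantitative analogue of that result for finite unions. \citet{hanneke2026} characterize set-based generation with queries by the existence of a countable inner cover, that is, countably many infinite sets such that every language contains one. \citet{mansouri2026} extend this characterization to stable generation. Proposition~\ref{prop:upper} uses the same notion, with a cover of size $f+1$ chosen after seeing the examples. Our contribution is to determine how many examples are needed before such a cover exists. The noise model is due to \citet{rr2025}. The additive terms in Theorems~\ref{thm:noise}(a) and~\ref{thm:generic} come from their counting argument, which \citet{bc2026} also use.

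\paragraph{Partially-ordered automata and words.}
Counting the transitions that are not self-loops is the depth argument of \citet{mk2021}, on which the bound of \citet{bc2026} rests. Lemma~\ref{lem:pump}(b) is an automaton form of the insertion property of level $3/2$ of the Straubing--Th\'erien hierarchy \citep{pw1997}. Induction on the alphabet, as in Lemma~\ref{lem:rigid}, is a standard technique. \citet{holub2017} obtain a bound of the shape $O(s^q)$ for towers of subsequences. \citet{kks2015} use the same factorization to show that Simon's congruence of order $s$ has $2^{\Theta(s^{q-1}\log s)}$ classes, which is also the order of growth in the last regime of Theorem~\ref{thm:fixed}. Our nested separators are similar in spirit to the nested counters of \citet{arenas2026}.

\section{Further preliminaries}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
One block covers $[d]$. In a $t$-covering of $[\ell]$, each of the $\ell^t$ ordered $t$-tuples lies in a block, and a block holds at most $d^t$ tuples. Hence $\ell\le d\rho$. For $f=0$, disjoint blocks attain this bound. For $f\ge d$, a set of $d+1\le t$ points would have to lie in a block, so $\ell\le d$.

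(a) Let $M_0=\max\{t+1,\lfloor t\rho/e\rfloor\}$. We have $\binom{t+1}{t}=f+2\le n$, and $\binom Mt\le(eM/t)^t\le n$ for $t\le M\le t\rho/e$. Since $\max\{2,\lfloor z\rfloor\}\ge2z/3$ for all $z\ge0$, we also have $M_0\ge2t\rho/(3e)\ge t\rho/5$.

(b) Here $t\le d$. The complements of $t+1$ distinct points of $[d+1]$ form a $t$-covering with $t+1\le n$ blocks. Next, take $M_0$ disjoint groups of $\lfloor d/t\rfloor\ge d/(2t)$ points each, and let the blocks be the unions of $t$ groups. This is a $t$-covering of at least $d\rho/10$ points.
\end{proof}

\section{Sample complexity of partially-ordered languages}

\subsection{Templates}

A \defn{template} is a product $D=A_1\cdots A_\ell$ of non-empty subsets of $\Sigma$, which we identify with the finite language it defines. Given a set $P=\{p_1<\dots<p_\nu\}\subseteq[\ell]$ of \defn{marked} positions, put $p_0=0$, $p_{\nu+1}=\ell+1$, and
\begin{equation}\label{eq:template}
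D[P]=B_0^*A_{p_1}B_1^*\cdots A_{p_\nu}B_\nu^*,\qquad\text{where } B_i=\bigcup_{p_i<p<p_{i+1}}A_p .
\end{equation}
Here $\emptyset^*=\{\varepsilon\}$. The language $D[P]$ is $(|P|+1)$-PO, and it is infinite unless $P=[\ell]$. Marking more positions only adds restrictions: if $P\subseteq P'$, then $D\subseteq D[P']\subseteq D[P]$.

\begin{lemma}\label{lem:template}
Suppose that $D[P_1]\cap\dots\cap D[P_M]=D$. Let $\T$ be an $(f+1)$-covering of $[M]$ with at most $n$ blocks. Suppose that for each $T\in\T$, the set $P_T=\bigcup_{j\in T}P_j$ has at most $s-1$ elements and differs from $[\ell]$. Then $N>|D|$.
\end{lemma}

\begin{proof}
The languages $D[P_T]$ are infinite, $s$-PO, and contain $D$. Given at most $f+1$ strings outside $D$, choose for each an index $j$ such that the string is not in $D[P_j]$. Some block $T$ contains all the chosen indices, and $D[P_T]$ contains none of the strings. Apply Proposition~\ref{prop:lower} with $S=D$.
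\end{proof}

\subsection{Bounds for large alphabets}\label{app:large}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The upper bound is~\eqref{eq:upper}. For the lower bound, first let $f<s-1$, so that $\lambda>s-1$ by Lemma~\ref{lem:cover}(b). Choose disjoint sets $A_1,\dots,A_\lambda\subseteq\Sigma$ of size $\lfloor q/\lambda\rfloor$. Let $D=A_1\cdots A_\lambda$ and $P_j=\{j\}$. A string of $D[P_j]$ uses only symbols of $A_1\cup\dots\cup A_\lambda$ and has exactly one occurrence of a symbol of $A_j$. That occurrence is preceded only by symbols of $A_1\cup\dots\cup A_{j-1}$. Hence $\bigcap_jD[P_j]=D$. Apply Lemma~\ref{lem:template} to a covering that attains $\lambda(n,s-1,f)$.

Now let $f\ge s-1$, so that $\lambda=s-1$. Take distinct symbols $a_1,\dots,a_{f+2}$ and the $s$-PO languages $\Sigma^{s-1}a_i^*$. They all contain $D=\Sigma^{s-1}$, and a string outside $D$ belongs to at most one of them. Proposition~\ref{prop:lower} gives $N>q^{s-1}$.
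\end{proof}

\subsection{A lower bound in all parameters}\label{app:uniform}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $r=\lfloor(s-1)/(16t)\rfloor$ and $h=\lfloor q/4\rfloor-1\ge1$. Since $s\ge576t^2$, we have $r\ge2$ and $s\le16t(r+1)\le24tr$. Therefore
\begin{equation}\label{eq:r}
r\ge s/(24t)\ge\sqrt s\ge t+1.
\end{equation}
Let $M=\min\{M_0,r^h\}$, with $M_0$ from Lemma~\ref{lem:cover}(a). Then $M>t$ and $\binom Mt\le n$. We reserve the $2h+2$ symbols $\#_0,\dots,\#_h,a_1,\dots,a_h,\$$. The other symbols form a set $\Gamma$ with $|\Gamma|\ge q/2\ge\sqrt q$.

\medskip\noindent\textit{The tree.}
We view a prefix-closed set of sequences $v=(v_1,\dots,v_j)$ over $[r]$, with $0\le j\le h$, as a tree in which $v$ has depth $|v|=j$. Starting from the root, add nodes one at a time until the sum $\Delta$ of all depths is at least $M$. This is possible because $M\le r^h$. Before the last addition, the sum is at most $M-1$, so the last node has depth at most $M$. Thus $M\le\Delta\le2M$.

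\medskip\noindent\textit{The template.}
Each node $v$ has $|v|$ \emph{items}, the $i$th being $a_i\Gamma^r$. For $c\in[r]$, let $\beta_c(v)$ be the product, in increasing order of $i$, of the items with $v_i=c$. Define
\[
H(v)=\beta_1(v)\,\$\,\beta_2(v)\,\$\cdots\beta_r(v)\,\$,
\qquad
w(v)=\#_{|v|}\,H(v)\,R(v),
\]
where $R(v)$ is the product of the templates $w(u)$ over the children $u$ of $v$, in lexicographic order. We call $H(v)$ the \emph{header} of $v$. Let $D=w(\mathrm{root})\,\#_0$, so that $|D|=|\Gamma|^{\Delta r}$. If $v$ has depth $j$, then $R(v)$ uses none of $\#_0,\dots,\#_j$, and the position right after $w(v)$ holds one of these symbols.

\medskip\noindent\textit{The marks.}
The \emph{frame} of $v$ consists of the first position of $w(v)$, the $r$ positions of $\$$ in $H(v)$, the first position of $w(u)$ for every child $u$, and the position right after $w(v)$. Let $u$ be a node with parent $v$, and let $1\le i\le|u|$. The set $P_{u,i}$ consists of the frames of $v$ and $u$, the positions of the $i$th item of $u$, and the position right after that item. There are $\Delta$ such sets, each of size at most $2(2r+2)+r+2\le8r$.

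\medskip\noindent\textit{The marks determine $D$.}
Let $x$ belong to every $D[P_{u,i}]$. We prove the following statement by induction on $j$.
\begin{quote}
$(I_j)$\quad The string $x$ matches the template obtained from $D$ by replacing $R(v)$, for each node $v$ of depth $j$, with a string $y_v$ that uses none of $\#_0,\dots,\#_j$ and is empty if $v$ is a leaf.
\end{quote}
The statement $(I_h)$ says that $x\in D$. For $(I_0)$, take a child $u$ of the root. Every string of $D[P_{u,1}]$ begins with $\#_0\$^r$, ends with $\#_0$, and has no other $\#_0$.

Assume $(I_j)$, and let $v$ be a node of depth $j$ with a child $u$. Fix $i\le j+1$ and a match of $x$ with the expression~\eqref{eq:template} for $D[P_{u,i}]$. Each boundary of $H(v)$, $R(v)$, $w(u)$, $H(u)$ and $R(u)$ is next to a marked position. Hence each of these parts of $D$ corresponds to a subexpression.

The subexpression for $\#_jH(v)$ has the form $\#_jC_1^*\$\cdots C_r^*\$$, where no $C_c$ contains $\$$, and where, for $i'\le j$, we have $a_{i'}\in C_c$ exactly when $v_{i'}=c$. By $(I_j)$, each non-final occurrence of $\#_j$ in $x$ is followed by the header of a node $v'$ of depth $j$. That header ends at its $r$th $\$$, and it contains $a_{i'}$ in its $v'_{i'}$th segment for every $i'\le j$. It can therefore match the subexpression only if $v'=v$. It follows that the subexpression for $R(v)$ starts matching at the beginning of $y_v$. Neither this subexpression nor $y_v$ uses any of $\#_0,\dots,\#_j$, and both are immediately followed by one of these symbols. So the subexpression matches exactly $y_v$.

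All positions of $\#_{j+1}$ in $R(v)$ are marked, and $R(v)$ begins with one. Cutting $y_v$ before each $\#_{j+1}$ thus gives one piece for each child of $v$, and these pieces do not depend on $u$ or $i$. The piece for $u$ matches the subexpression for $w(u)$. Write it as $\#_{j+1}\,\eta\,y_u$, where $\eta$ ends at the $r$th $\$$. This splitting does not depend on $i$. Because the frame of $u$ is marked, $\eta$ matches the subexpression for $H(u)$, and $y_u$ matches the one for $R(u)$. In particular, $y_u$ uses none of $\#_0,\dots,\#_{j+1}$, and it is empty if $u$ is a leaf.

It remains to show that $\eta\in H(u)$, for which we vary $i$. Consider the $c$th of the $r$ segments into which the symbols $\$$ divide $\eta$. If $\beta_c(u)$ has no items, this segment is empty. Otherwise, let the items have indices $i_1<\dots<i_\nu$. The marks $P_{u,i_1}$ force the segment to begin with $a_{i_1}$. For each $l\le\nu$, the marks $P_{u,i_l}$ force $a_{i_l}$ to occur exactly once in the segment. They also force it to be followed by $r$ symbols of $\Gamma$ and then by $a_{i_{l+1}}$, or by the closing $\$$ if $l=\nu$. The segment therefore belongs to $\beta_c(u)$. This proves $(I_{j+1})$, and hence $\bigcap_{u,i}D[P_{u,i}]=D$.

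\medskip\noindent\textit{Counting.}
Since $M\le\Delta\le2M$, we can partition the sets $P_{u,i}$ into $M$ groups of one or two sets. Let $P_1,\dots,P_M$ be the unions of the groups. Then $\bigcap_jD[P_j]=D$. A union of $t$ of the sets $P_j$ has at most $16tr\le s-1$ elements. It omits some position, because $M>t$ and the $\Gamma$-positions of the $i$th item of $u$ are marked only by $P_{u,i}$. Lemma~\ref{lem:template}, with all $t$-subsets of $[M]$ as blocks, gives $N>|\Gamma|^{\Delta r}\ge q^{Mr/2}$. By~\eqref{eq:r},
\[
Mr\ \ge\ \min\{t\rho r/5,\ r^{h+1}\}\ \ge\ \min\{s\rho/120,\ s^{\lfloor q/4\rfloor/2}\}.
\]
Finally, $\lfloor q/4\rfloor/2\ge q/11$ for all $q\ge8$.
\end{proof}

\subsection{Bounds for fixed alphabets}\label{app:fixed}

In this subsection, $n\ge f+2$, $s>qt(t+1)$, and $r=\lfloor(s-1)/(qt)\rfloor\ge t+1$. The integer $M_0$ is again that of Lemma~\ref{lem:cover}(a).

\begin{lemma}\label{lem:tree}
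Let $1\le h\le q-1$. Consider an ordered tree in which every node has at most $r$ children and every leaf has depth $h$. Suppose that its leaves are partitioned into $M$ groups of $g$ siblings each, where $t<M\le M_0$. Let $b\ge1$ be an integer with $gb\le r$. Then
\[
N>\Bigl(\sum_{i=0}^{b}(q-h)^i\Bigr)^{Mg},
\]
and the collection witnessing this bound is given by deterministic automata.
\end{lemma}

\begin{proof}
Reserve $h$ separators $\#_1,\dots,\#_h$, and let $\Gamma$ consist of the other $q-h$ symbols. Put $\Sigma_j=\Gamma\cup\{\#_{j+1},\dots,\#_h\}$, and let $\Gamma^{\le b}$ be the set of strings over $\Gamma$ of length at most $b$. For a set $U$ of leaves and a node $v$ of depth $j$, define $E_U(v)\subseteq\Sigma_j^*$ by
\[
E_U(v)=
\begin{cases}
\Sigma_j^* & \text{if the subtree of $v$ has no leaf in $U$},\\
\Gamma^{\le b} & \text{if } v\in U,\\
E_U(u_1)\,\#_{j+1}\cdots\#_{j+1}\,E_U(u_\nu) & \text{otherwise},
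\end{cases}
\]
where $u_1,\dots,u_\nu$ are the children of $v$. Write $E_U$ for the language at the root.

We claim that $E_U(v)\cap E_{U'}(v)=E_{U\cup U'}(v)$. This is immediate if $v$ is a leaf, or if one of the two sets misses the subtree of $v$. Otherwise, the languages of the children do not use $\#_{j+1}$, so a string splits uniquely at that separator, and the claim follows by induction from the leaves.

Let $G_1,\dots,G_M$ be the groups, and let $D=\bigcap_jE_{G_j}$. By the claim, $D$ consists of the strings made of $Mg$ fields from $\Gamma^{\le b}$, with fixed separators between them. Its size is the right-hand side of the asserted inequality. Our collection consists of the at most $\binom Mt\le n$ languages $E_U$ in which $U$ is a union of $t$ groups. They contain $D$, and they are infinite because $U$ omits a leaf. Every string outside $D$ lies outside some $E_{G_j}$, so by the claim, any set of at most $t$ such strings is disjoint from some language of the collection.

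To apply Proposition~\ref{prop:lower}, it remains to count states. Expanding the definition gives $E_U=F_0c_1F_1\cdots c_\nu F_\nu$, where each $c_i$ is a separator and each $F_i$ is some $\Sigma_j^*$ or $\Gamma^{\le b}$. We use one state with self-loops for a factor of the first kind, and a chain of $b+1$ states for each of the $tg$ factors of the second kind. Every state of $F_{i-1}$ moves on $c_i$ to the first state of $F_i$. The first state of $F_0$ is initial, and the states of $F_\nu$ are final. This automaton is partially ordered. It is deterministic because a factor $\Sigma_j^*$ can only be followed by one of $\#_1,\dots,\#_j$. The leaves in $U$ have at most $th$ proper ancestors, so $\nu\le th(r-1)$. The number of states is $1+\nu+tgb\le1+tqr\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $z=\min\{\rho s^{2-q},s\}$ and $\Phi=s^{q-1}\log(1+z)$. We show that $\log N=\Theta(\Phi)$.

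\medskip\noindent\textit{Upper bound.}
Let $\ell=zs^{q-1}=\min\{s\rho,s^q\}$. By~\eqref{eq:upper} and Lemma~\ref{lem:rigid}, $N\le W(\ell)+1$. If $z\le1$, then $z\le\log(1+z)$, so $\log N\le(\ell+1)\log q=O(\Phi)$. If $z>1$, let $R=2s^{q-1}$. By Lemma~\ref{lem:rigid}, every string counted by $W(\ell)$ can be written as $c_1^{j_1}\cdots c_R^{j_R}$, with $c_i\in\Sigma$ and non-negative exponents of sum at most $\ell$. Hence
\[
W(\ell)\le q^R\binom{\lfloor\ell\rfloor+R}{R}\le\bigl(eq(1+z)\bigr)^R.
\]
As $\log(1+z)>1$, we again get $\log N=O(\Phi)$.

\medskip\noindent\textit{Lower bound when $M_0\le r^{q-2}$.}
Here $q\ge3$. Apply Lemma~\ref{lem:tree} to a tree of depth $h=q-2$ with $M=M_0$ leaves, taking $g=1$ and $b=r$. Since $r=\Theta(s)$, this gives $\log N\ge M_0r=\Omega(s\rho)$. On the other hand, $\Phi=O(zs^{q-1})=O(s\rho)$.

\medskip\noindent\textit{Lower bound when $M_0>r^{q-2}$.}
Let $b=\min\{r,\lfloor M_0/r^{q-2}\rfloor\}\ge1$ and $g=\lfloor r/b\rfloor$, so that $r/2\le gb\le r$. Take the complete $r$-ary tree of depth $q-2$, and give each of its leaves $b$ groups of $g$ children. The new tree has depth $h=q-1$ and $M=br^{q-2}\le M_0$ groups. We have $M\ge r>t$ if $q\ge3$, and $M=\min\{r,M_0\}>t$ if $q=2$. Lemma~\ref{lem:tree} gives
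\[
\log N\ \ge\ Mg\log(1+b)\ \ge\ \tfrac12r^{q-1}\log(1+b).
\]
Moreover, $b\ge\min\{r,\rho s^{2-q}/10\}\ge cz$ for some $c\in(0,1]$ depending only on $q$ and $f$. By concavity, $\log(1+cz)\ge c\log(1+z)$. Thus $\log N=\Omega(\Phi)$.
\end{proof}

\section{Uniform finite-noise generation}\label{app:noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
For each upper bound, we verify the hypothesis of Proposition~\ref{prop:upper}. We may assume that some language is consistent with the set $S$ under consideration.

\medskip\noindent\textit{(a)}
Let $|S|=W(\lambda(n,s-1,f))+1+kn$. All but at most $kn$ strings of $S$ belong to every consistent language. One of these is stretchable or longer than $\lambda(n,s-1,f)$, and we proceed as in the proof of~\eqref{eq:upper}.

\medskip\noindent\textit{(b)}
Let $|S|=W(2(s-1)\rho)+1+\lfloor2k\rho\rfloor$. Let $Y$ consist of the strings of $S$ that are stretchable or longer than $2(s-1)\rho$. Then $|Y|>2k\rho$. We draw a random infinite set $X$ as follows. Choose $x\in Y$ uniformly. If $x$ is stretchable, let $X=X(x)$. Otherwise, let $X=X(x,p)$ for a uniformly random position $p$.

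Fix a consistent language $L$. The probability that $x\notin L$ is at most $k/|Y|<1/(2\rho)$. Conditioned on any particular $x\in Y\cap L$, the probability that $X\not\subseteq L$ is less than $1/(2\rho)$, by Lemma~\ref{lem:pump}. Thus $\Pr[X\not\subseteq L]<1/\rho$. For independent copies $X_0,\dots,X_f$, the probability that $L$ contains none of them is less than $\rho^{-(f+1)}=1/n$. By the union bound, some outcome works for all consistent languages. The second inequality in (b) follows from Lemma~\ref{lem:rigid}.

\medskip\noindent\textit{(c)}
Let $|S|=q^{s^q}+\lambda(n,k,f)$, and let $Y$ be the set of stretchable strings in $S$. There are fewer than $q^{s^q}$ rigid strings, so $|Y|>\lambda(n,k,f)$. The sets $Y\setminus L$, for consistent $L$, are at most $n$ sets of size at most $k$. Hence there are $x_0,\dots,x_f\in Y$ that do not all lie in any one of these sets. Every consistent language contains some $x_j$, and with it the set $X(x_j)$.

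\medskip\noindent\textit{Lower bound.}
Let $\ell=\lambda(n,k,f)$, which exceeds $k$ by Lemma~\ref{lem:cover}(b). Let $T_1,\dots,T_n$ be an $(f+1)$-covering of $[\ell]$ by blocks of size at most $k$, with repetitions if necessary. Maximize $\sum_jy_j$ over the polytope
\[
\Bigl\{y\in\mathbb R^\ell_{\ge0}\ :\ \sum_{j\in T_i}y_j\le k\ \text{ for all } i\in[n]\Bigr\}.
\]
The polytope is bounded and contains the all-ones vector. Let $y$ be an optimal vertex, and let $J$ be its support. Then $\sum_{j\in J}y_j\ge\ell$. Also $|J|\le n$, since at least $\ell$ constraints are tight at a vertex. No block contains $J$, because $\ell>k$.

Fix $a\in\Sigma$. The $(s-1)(q-1)\ge n$ languages $a^ic\Sigma^*$, with $0\le i\le s-2$ and $c\in\Sigma\setminus\{a\}$, are infinite and pairwise disjoint. Every union of them is $s$-PO: use a chain of $s-1$ states that reads $a$, and one final state with all self-loops. Assign distinct languages $Z_j$ of this form to the indices $j\in J$, and let
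\[
L_i=\bigcup_{j\in J\setminus T_i}Z_j\qquad(i\in[n]).
\]
Each $L_i$ is infinite. Let $S$ consist of $\lfloor y_j\rfloor$ strings from each $Z_j$. Then $|S|>\ell-n$, and $|S\setminus L_i|\le k$ for every $i$. A set of at most $f+1$ strings meets at most $f+1$ of the languages $Z_j$. Their indices lie in some block $T_i$, and then $L_i$ contains none of the strings. Proposition~\ref{prop:lower}, with $D=\emptyset$, gives $N_k>\ell-n$.
\end{proof}

\section{Uniform generation with feedback for regular languages}\label{app:regular}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
List the polynomials of degree less than $\mu$ over $\mathbb F_s$ as $g_0,\dots,g_\ell$, and choose distinct points $\alpha_1,\dots,\alpha_n\in\mathbb F_s$. Choose disjoint sets $A_1,\dots,A_\ell\subseteq\Sigma$ of size $\lfloor q/\ell\rfloor$. The $i$th automaton has state set $\mathbb F_s$, initial state $g_0(\alpha_i)$ and final state $g_\ell(\alpha_i)$. Each symbol of $A_j$ labels exactly one transition, from $g_{j-1}(\alpha_i)$ to $g_j(\alpha_i)$, and there are no other transitions. The automaton is deterministic and accepts every string of $D=A_1\cdots A_\ell$. Since $\mu\ge2$, we have $\ell\ge s$, so its language is infinite.

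Suppose that $\mu$ of the automata accept a string $x$. Distinct polynomials in our list agree at fewer than $\mu$ points, and $g_0\ne g_\ell$, so $x$ is non-empty. Let its symbols belong to $A_{j_1},\dots,A_{j_\nu}$, in this order. In each of the pairs
\[
(g_0,g_{j_1-1}),\quad(g_{j_1},g_{j_2-1}),\quad\dots,\quad(g_{j_{\nu-1}},g_{j_\nu-1}),\quad(g_{j_\nu},g_\ell),
\]
the two polynomials agree at $\mu$ points and are therefore equal. This forces $(j_1,\dots,j_\nu)=(1,\dots,\ell)$, that is, $x\in D$.

A string outside $D$ is thus accepted by at most $\mu-1$ automata. Since $(f+1)(\mu-1)<n$, for any $f+1$ such strings there is an automaton that rejects them all. Proposition~\ref{prop:lower}, with $S=D$, completes the proof.
\end{proof}

\end{document}
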